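\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A short consistency proof, with a correction, for variable selection in multiple regression with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract}

\medskip\noindent
Mbina Mbina, Nkiet and Nguessan select variables in multiple regression by estimating a permutation and a dimensionality, and their main theorem asserts that both estimators are consistent. We give a short proof that rests on a projection identity and Chebyshev's inequality. The assertion on the permutation is proved as stated. The assertion on the dimensionality is false as stated: we prove it in every case where it is true and disprove it in all the others. After two small changes in the estimator of the dimensionality, the same proof gives the whole conclusion under the original hypotheses.

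\bigskip\noindent{\large\bf Keywords}

\medskip\noindent
Variable selection; Multivariate response; Random design; Penalized criterion; Consistency

\section{Introduction}

Deciding which predictors to keep in a linear model is a classical question, whose early history is told in \cite{Hock76,Mill90}. The case of random predictors, emphasized in \cite{Brei92}, has received less attention than that of a fixed design. One approach is to rank the predictors and then choose how many of them to retain. Zheng and Loh \cite{Zheng95,Zheng97} rank them by $t$-statistics and penalize the number retained. A method based on covariance operators was given in \cite{Nk01} for a real response, and Mbina Mbina, Nkiet and Nguessan \cite{MNN15} extended it to a vector response (see also \cite{MNN23}). Related procedures exist for discriminant analysis \cite{Nk12,MNE17}, spatial data \cite{EBN23} and functional predictors \cite{MN23}.

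The main result of \cite{MNN15}, Theorem 2 there, states that (i) an estimated permutation $\wh\sigma$ equals its target $\sigma$ with probability tending to one, and (ii) an estimated dimensionality $\wh s$ converges in probability to the number $s$ of relevant predictors. The argument characterizes the zeros of a criterion through operators with values in $L^2$, expands the empirical criterion by means of random operators and the central limit theorem, and analyses blocks of tied values, treating zero and nonzero values separately. For the conclusion it refers to the proof of Theorem 3.1 in \cite{Nk12}. The expansion, the analysis of ties and the final reference recur in \cite{MNE17}.

In this paper we replace these steps by a direct argument. The criterion is a locally Lipschitz function of the covariances, so it is estimated with error $O_P(n^{-1/2})$, whether or not it vanishes. The limits of the rescaled scores can then be read off. No expansion, limit distribution or decomposition into blocks is needed, and no result of the above papers is used.

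These limits also show that \emph{assertion (ii) is false in its stated generality}. It holds if and only if
\begin{equation}\label{cond}
\sigma(s)<\sigma(s+1)\qquad\text{and}\qquad
\bigl(\beta<1/2\ \text{ or }\ \varepsilon=0\text{ a.s.}\bigr),
\end{equation}
where $\varepsilon$ is the error term and $\beta\in\,]0,1[$ is the exponent of the penalty. We therefore prove (i) as stated, (ii) under the necessary condition \eqref{cond}, and (ii) without any added condition for a corrected estimator, which squares the criterion and penalizes the rank of a variable instead of its label. Neither device is new. Penalizing the rank is in \cite{Zheng95,Zheng97}, and a criterion made of squared norms is used with $\beta\in\,]0,1[$ in \cite{MNE17}. The restriction $\beta<1/2$ already appears in \cite{EBN23,MN23}, but these papers, like \cite{MNE17}, still penalize the label. Our statements on the original theorem concern the version \cite{MNN15}; we have not examined the full texts of \cite{MNN23,Nk01,Nk12}.

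Section 2 recalls the model and the criterion and states the two facts that we need. Section 3 contains the estimators and the theorems, which Section 4 applies to the model simulated in \cite{MNN15}. The proofs are gathered in Section 5.

\section{Model and selection criterion}

We recall here the setting of \cite{MNN15}, in matrix notation. We then describe the zeros of the criterion and the rate at which it is estimated.

\subsection{The model and the problem}

Let $X$ and $Y$ be centered random vectors in $\R^p$ and $\R^q$, where $p,q\geq2$, having finite fourth moments and satisfying
\[
Y=BX+\varepsilon,
\]
with $B$ a real $q\times p$ matrix and $\varepsilon$ independent of $X$. Suppose that $V_1=\E(XX^T)$ is invertible, and note that
\[
V_{12}:=\E(XY^T)=V_1B^T.
\]
Write $I=\{1,\dots,p\}$, and let $I_1$ be the set of $j\in I$ such that the $j$-th column $\mathbf b_{\bullet j}$ of $B$ is nonzero. The aim is to recover $I_1$ from independent copies $(X^{(k)},Y^{(k)})$, $1\leq k\leq n$, of $(X,Y)$. As in \cite{MNN15}, the dimensionality $s=\mathrm{card}(I_1)$ satisfies $1\leq s\leq p-1$.

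\subsection{Characterization of the relevant set}

For a nonempty $K\subset I$, let $A_K$ be the matrix of the map $x\mapsto(x_j)_{j\in K}$. For a symmetric positive definite $p\times p$ matrix $S$, put
\[
Q_K(S)=\mathbb I_p-SA_K^T(A_KSA_K^T)^{-1}A_K,
\]
where $\mathbb I_p$ is the identity matrix. In particular $Q_I(S)=0$. With $\|M\|=\sqrt{\mathrm{tr}(M^TM)}$, the criterion of \cite{MNN15} is
\[
\xi_K=\|Q_K(V_1)V_{12}\|.
\]
The last assertion of the following lemma is Lemma 1 of \cite{MNN15}, which we prove anew.

\begin{lemma}\label{zero}
For every symmetric positive definite $S$, the equality $Q_K(S)SB^T=0$ is equivalent to $I_1\subset K$. In particular, $\xi_K$ vanishes exactly when $I_1\subset K$.
\end{lemma}

Thus, with $K_j=I\setminus\{j\}$, the number $\xi_{K_j}$ is positive exactly when $j\in I_1$. Let $\sigma$ be the permutation of $I$ such that $\xi_{K_{\sigma(1)}}\geq\dots\geq\xi_{K_{\sigma(p)}}$, tied labels being listed in increasing order, and let $J_i=\{\sigma(1),\dots,\sigma(i)\}$. Then
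\begin{equation}\label{pop}
I_1=J_s,\qquad \xi_{J_i}=0\iff i\geq s,\qquad \sigma(s+1)<\dots<\sigma(p).
\end{equation}

\subsection{Estimating the criterion}

Hats and tildes denote quantities that depend on $n$. With $\overline X$ and $\overline Y$ the sample means, put
\[
\wh V_1=\frac1n\sum_{k=1}^nX^{(k)}X^{(k)T}-\overline X\,\overline X^T,\qquad
\wh V_{12}=\frac1n\sum_{k=1}^nX^{(k)}Y^{(k)T}-\overline X\,\overline Y^T,
\]
and $\wh\xi_K=\|Q_K(\wh V_1)\wh V_{12}\|$. If $\wh V_1$ is singular we set $\wh\xi_K=0$. The probability of this event tends to zero, so the convention has no effect on any limit.

\begin{proposition}\label{rate}
For every nonempty $K\subset I$, \ $\wh\xi_K=\xi_K+O_P(n^{-1/2})$.
\end{proposition}

\section{Selecting the variables}

By \eqref{pop}, the pair $(\sigma,s)$ determines $I_1$. This section recalls its estimator, introduces the corrected one, and states their limits.

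\subsection{Estimators of $\sigma$ and $s$}

Fix $\alpha\in\,]0,1/2[$ and $\beta\in\,]0,1[$. Let $f_n,g_n:I\to\R_+$ satisfy
\[
n^\alpha f_n(i)\to f(i),\qquad n^\beta g_n(i)\to g(i)\qquad(i\in I),
\]
where $f:I\to\R_+$ is strictly decreasing and $g:I\to\R_+$ is strictly increasing. The permutation $\wh\sigma$ lists the labels $j\in I$ in decreasing order of
\[
\wh\phi_j=\wh\xi_{K_j}+f_n(j),
\]
with the same rule for ties as $\sigma$. Put $\wh J_i=\{\wh\sigma(1),\dots,\wh\sigma(i)\}$. The estimator $\wh s$ of \cite{MNN15} is the smallest minimizer over $i\in I$ of
\[
\wh\psi_i=\wh\xi_{\wh J_i}+g_n(\wh\sigma(i)),
\]
and the selected set is $\wh I_1=\wh J_{\wh s}$.

\begin{remark}
The following example shows that this procedure is not always consistent. Take $p=2$ and $I_1=\{2\}$. The equality $\wh I_1=I_1$ requires $\wh\sigma=(2,1)$ and $\wh s=1$. But for large $n$ we have $g_n(2)>g_n(1)$, and then $\wh\sigma=(2,1)$ implies
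\[
\wh\psi_1\geq g_n(2)>g_n(1)=\wh\psi_2,
\]
since $\wh\xi_I=0$. Hence $P(\wh I_1=I_1)=0$ for all large $n$, whatever $\beta$ is.
\end{remark}

The corrected estimator $\wt s$ is the smallest minimizer over $i\in I$ of
\[
\wt\psi_i=\bigl(\wh\xi_{\wh J_i}\bigr)^2+g_n(i),
\]
and the corresponding set is $\wt I_1=\wh J_{\wt s}$.

\subsection{Consistency}

\begin{theorem}\label{main}
As $n\to+\infty$:
\begin{itemize}
\item[(i)] $P(\wh\sigma=\sigma)\to1$.
\item[(ii)] Suppose that $\beta<1/2$ or that $\varepsilon=0$ a.s. Then $\wh s$ converges in probability to $s$ if $\sigma(s)<\sigma(s+1)$, and to $s+1$ otherwise.
\item[(iii)] For every $\beta\in\,]0,1[$, $\wt s$ converges in probability to $s$.
\end{itemize}
\end{theorem}

By (i) and (iii), $P(\wt I_1=I_1)\to1$ under exactly the hypotheses of \cite{MNN15}. The next result plays no part in the consistency proof. It shows that $\wh s$ is inconsistent in all the cases left out of (ii).

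\begin{theorem}\label{sharp}
Suppose that $\beta\geq1/2$ and $P(\varepsilon\neq0)>0$. Then $\limsup_nP(\wh s=s)<1$. If moreover $\beta>1/2$, then $P(\wh s=p)\to1$.
\end{theorem}

Together, the two theorems show that \eqref{cond} is necessary and sufficient for $\wh s$ to converge in probability to $s$. By (i) and the equality $\mathrm{card}(\wh I_1)=\wh s$, it is also necessary and sufficient for $P(\wh I_1=I_1)\to1$.

\section{The simulated model}

The limits can be computed exactly for the model simulated in \cite[Section 4]{MNN15}. There $p=7$, $V_1=(0.5^{|i-j|})_{i,j}$, the error is a nondegenerate Gaussian vector and $I_1=\{1,4,7\}$. The three nonzero columns of $B$ have squared norms $135$, $53.75$ and $31$.

To find $\sigma$, let $D=Q_{K_j}(V_1)V_1B^T$. Since $A_{K_j}D=0$, only the $j$-th row of $D$ can be nonzero. The $j$-th row of $V_1^{-1}D$ is $\mathbf b_{\bullet j}^T$, because that of $A_{K_j}^T$ is zero. Hence
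\[
\xi_{K_j}=\|\mathbf b_{\bullet j}\|\big/(V_1^{-1})_{jj}.
\]
Here $(V_1^{-1})_{jj}$ equals $4/3$ for $j\in\{1,7\}$ and $5/3$ otherwise, which gives $\xi_{K_1}\approx8.71$, $\xi_{K_4}\approx4.40$ and $\xi_{K_7}\approx4.18$. Thus $\sigma=(1,4,7,2,3,5,6)$ and $s=3$. By Theorems \ref{main} and \ref{sharp}, the following sets are selected with probability tending to one.
\begin{center}
\begin{tabular}{ccc}
\hline\hline
Exponent & Original method & Corrected method\\
\hline
$0<\beta<1/2$ & $\{1,2,4,7\}$ & $\{1,4,7\}$\\
$1/2<\beta<1$ & $\{1,\dots,7\}$ & $\{1,4,7\}$\\
\hline
\end{tabular}
\end{center}
The study in \cite{MNN15} takes $\beta=3/4$. It reports prediction errors and not the selected sets.

\section{Proofs}

\subsection{Proof of Lemma \ref{zero}}

Put $H=A_K^T(A_KSA_K^T)^{-1}A_KS$, so that $Q_K(S)SB^T=S(B^T-HB^T)$. The range of $H$ is contained in that of $A_K^T$, and $HA_K^T=A_K^T$. So the vectors fixed by $H$ are exactly those in the range of $A_K^T$, that is, those whose coordinates outside $K$ vanish. As $S$ is invertible, $Q_K(S)SB^T=0$ holds if and only if all the columns of $B^T$ are such vectors, which means $I_1\subset K$. For the last assertion take $S=V_1$. \qed

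\subsection{Proof of Proposition \ref{rate}}

The argument is the standard one behind the delta method (compare \cite[Chapter 3]{vdV98}). The entries of $X$, $Y$, $XX^T$ and $XY^T$ have finite variances, so Chebyshev's inequality gives
\[
(\wh V_1,\wh V_{12})=(V_1,V_{12})+O_P(n^{-1/2}).
\]
The map $(S,C)\mapsto Q_K(S)C$ is smooth where $S$ is positive definite. Hence it is Lipschitz on a small closed ball centered at $(V_1,V_{12})$, and so is its norm, by the triangle inequality. This ball contains $(\wh V_1,\wh V_{12})$ with probability tending to one, and the result follows. \qed

\subsection{Proof of Theorem \ref{main}}

(i) Let $i<p$, $j=\sigma(i)$ and $k=\sigma(i+1)$. Since $\alpha<1/2$, Proposition \ref{rate} gives
\[
n^\alpha(\wh\phi_j-\wh\phi_k)=n^\alpha(\xi_{K_j}-\xi_{K_k})+f(j)-f(k)+o_P(1).
\]
Either the first term on the right tends to $+\infty$, or it is zero, in which case $j<k$ and $f(j)-f(k)>0$. So, with probability tending to one, $\wh\phi_{\sigma(1)}>\dots>\wh\phi_{\sigma(p)}$, and then $\wh\sigma=\sigma$.

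\medskip\noindent
(ii) and (iii). By (i), we may replace $\wh\sigma$ by $\sigma$ and $\wh J_i$ by $J_i$. By \eqref{pop} and Proposition \ref{rate}, $\wh\xi_{J_i}$ has a positive limit in probability if $i<s$, and is $O_P(n^{-1/2})$ if $i\geq s$. When $\varepsilon=0$ a.s.\ we have $\wh V_{12}=\wh V_1B^T$, so that $\wh\xi_{J_i}=0$ for $i\geq s$ by Lemma \ref{zero}. Therefore, in probability,
\[
n^\beta\wh\psi_i\to
\begin{cases}+\infty,&i<s,\\ g(\sigma(i)),&i\geq s,\end{cases}
\qquad\qquad
n^\beta\wt\psi_i\to
\begin{cases}+\infty,&i<s,\\ g(i),&i\geq s,\end{cases}
\]
the first under the hypothesis of (ii) and the second for every $\beta\in\,]0,1[$. In each case the smallest limit is attained at a single index, because $g$ is strictly increasing. As $I$ is finite, this index is the unique minimizer of the scores with probability tending to one. For $\wt\psi$ it is $s$. For $\wh\psi$ it is the index $i\geq s$ with the smallest $\sigma(i)$, which by \eqref{pop} is $s$ if $\sigma(s)<\sigma(s+1)$ and $s+1$ otherwise. \qed

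\subsection{Proof of Theorem \ref{sharp}}

Again we replace $\wh\sigma$ by $\sigma$ and $\wh J_i$ by $J_i$. Fix $i$ with $s\leq i<p$. With $\varepsilon^{(k)}=Y^{(k)}-BX^{(k)}$ and $\overline\varepsilon=\overline Y-B\overline X$, we have
\[
\wh V_{12}=\wh V_1B^T+\wh R,\qquad
\wh R=\frac1n\sum_{k=1}^nX^{(k)}\varepsilon^{(k)T}-\overline X\,\overline\varepsilon^T.
\]
By Lemma \ref{zero}, $\wh\xi_{J_i}=\|Q_{J_i}(\wh V_1)\wh R\|$ when $\wh V_1$ is invertible. Since $\overline X\,\overline\varepsilon^T=O_P(n^{-1})$, the central limit theorem and Slutsky's lemma show that $\sqrt n\,\wh\xi_{J_i}$ converges in distribution to $\|G_i\|$, where $G_i$ is a centered Gaussian matrix with the same covariance as $Q_{J_i}(V_1)X\varepsilon^T$.

The matrix $Q_{J_i}(V_1)$ is nonzero, being the identity minus a matrix of rank at most $i<p$. As $V_1$ is invertible and $\varepsilon$ is independent of $X$,
\[
\E\|G_i\|^2=\E\|Q_{J_i}(V_1)X\|^2\;\E\|\varepsilon\|^2>0.
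\]
So some entry of $G_i$ is a nondegenerate normal variable. It follows that $\|G_i\|$ is almost surely positive and exceeds any given constant with positive probability.

Since $\wh\xi_{J_p}=0$, the variable $\sqrt n(\wh\psi_i-\wh\psi_p)$ converges in distribution to $\|G_i\|+c_i$, where $c_i=g(\sigma(i))-g(\sigma(p))$ if $\beta=1/2$ and $c_i=0$ if $\beta>1/2$. By the portmanteau theorem,
\begin{equation}\label{port}
\liminf_{n\to+\infty}P(\wh\psi_i>\wh\psi_p)\geq P(\|G_i\|+c_i>0)>0.
\end{equation}
Taking $i=s$ gives the first assertion. If $\beta>1/2$, the middle term of \eqref{port} equals $1$ for every $i$ with $s\leq i<p$. For $i<s$, the difference $\wh\psi_i-\wh\psi_p$ converges in probability to $\xi_{J_i}>0$. Hence $P(\wh s=p)\to1$. \qed

\end{document}
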